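# How Steep May the Neurons Be? Exact Error Orders for Logistic Networks with Deterministically Assigned Hidden Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LtDaHP scheme of Fang, Lin and Xu, the inputs fill the unit ball, all inner weights share $\ell$ thresholds in $[-1/2,1/2]$, and all neurons have one steepness $K$. We ask how far from its threshold a neuron remains useful. For the logistic activation, any symmetric threshold set in $[-1,1]$ and any $K\ge1$, we define an explicit length $\Delta$. The worst-case error on the Sobolev class of smoothness $r\le(d+1)/2$ is then of exact order $\Delta^r$. For equally spaced thresholds in $[-1/2,1/2]$ and every $r>0$, the optimal order is attained if and only if $K$ is bounded, and the error tends to zero if and only if $K\le(4+o(1))\log\ell$. When the thresholds extend beyond the inputs, we find the exact order for all $r$ and $K$, and with it the sharp critical steepness. The lower bounds allow arbitrary outer weights and arbitrarily many inner weights.

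## I. Introduction

Fixing the hidden parameters of a feed-forward neural network (FNN) turns training into linear least squares. In *learning through deterministic assignment of hidden parameters* (LtDaHP), Fang, Lin and Xu [1] use the neurons $\phi(K(\alpha_j\cdot x-b_k))$ on the unit ball $\mathbb B^d$. The inner weights $\alpha_j$ are $n\asymp\ell^{d-1}$ minimal Riesz energy points on the sphere, and the thresholds $b_k$ are $\ell$ equally spaced points (ESPs) in $[-1/2,1/2]$. For the logistic function they choose $K=\ell\log(\ell^2-1)$. Their analysis builds on Petrushev [2] and aims at the approximation order $\ell^{-r}$ for smoothness $r\le(d+1)/2$.

Other choices of steepness have been studied. Mhaskar [3] obtained the optimal order for every smoothness from very small inner weights. Li, Mao and Xu [4] obtained it for $\tanh$ with fixed steepness and quasi-Chebyshev thresholds. Fu and Wang [5] obtained it with ESPs on an interval larger than the input range and $K$ a sufficiently small multiple of $\ell/\log\ell$. Bi and Deng [6] treated localized activations and let the exterior margin shrink to zero. Lower bounds that depend on the hidden parameters are known for ReLU$^k$ networks [7], [8], where homogeneity removes the steepness altogether.

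Each of the theorems for smooth activations thus certifies a particular design. They do not give the error of other designs, or show that a restriction on $K$ is needed. Lower bounds are delicate here because the neurons are analytic. With large outer weights, their exponentially small tails can be combined into functions of order one far from every threshold.

We measure this effect for the logistic function, and hence also for $\tanh$. Firstly, we determine the error order for arbitrary symmetric thresholds and arbitrary steepness, with no separation assumption. Secondly, we show that the interval used in [1] tolerates only logarithmic steepness. Finally, for ESPs that extend beyond the inputs, we prove that the logarithmic correction in [5] is necessary exactly when $r>(d+1)/2$, and we find its sharp constant.

Section II describes the networks. Section III states and discusses the results, and Section IV concludes. The proofs are in the Appendix.

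## II. FNN-Realization with Free Steepness

### A. Motivations

Throughout, $d\ge2$, $K\ge1$ and $\phi(t)=1/(1+e^{-t})$.

As $K\to\infty$, a neuron becomes the indicator of a half-space. With thresholds in $[-1/2,1/2]$, all bounding hyperplanes meet the ball of radius $1/2$. This is the geometry of the interior problem of tomography, which has a nontrivial null space [9, Ch. VI]. For finite $K$, however, $\phi(K(t-b))$ is a rational function of $e^{Kt}$ (see, e.g., [10]), and rational functions can approximate well far from their poles [11]. We want to locate the transition between these two behaviors.

### B. Inner weights on the sphere

For a finite set $\Xi\subset\mathbb S^{d-1}$, let
$$\delta(\Xi)=\max_{\alpha'\in\mathbb S^{d-1}}\min_{\alpha\in\Xi}|\alpha-\alpha'|.$$
This covering radius is all that we use about $\Xi$. For $n$ minimal Riesz $\tau$-energy points with $\tau>d-1$, it is $O(n^{-1/(d-1)})$ [12]. The choice $n\asymp\ell^{d-1}$ therefore gives $\delta(\Xi)=O(1/\ell)$.

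### C. The hypothesis space

For a finite nonempty set $\mathbf b\subset\mathbb R$ of thresholds, put
$$\mathcal H=\operatorname{span}\{1,\ \phi(K(\alpha\cdot x-b)):\alpha\in\Xi,\ b\in\mathbf b\}.\tag{1}$$
We call $\mathbf b$ *symmetric* if $\mathbf b=-\mathbf b$. By *ESPs in* $[-\beta,\beta]$ we mean $\mathbf b=\{-\beta+kh:0\le k\le\ell\}$ with $h=2\beta/\ell$. For $\beta=1/2$, the space (1) contains that of [1].

For $\mathbf b\subset[-1,1]$, define
$$\mu(t)=\sum_{b\in\mathbf b}e^{-K|t-b|/2},\qquad \mu_*=\min_{|t|\le1}\mu(t),\qquad \Delta=\frac1K\log\Big(1+\frac1{\mu_*}\Big).\tag{2}$$
The function $\mu$ counts the neurons that are effective at $t$, and $\Delta$ will be the finest length that the network resolves everywhere.

## III. Theoretical Assessment

### A. Approximation and generalization errors

For $r>0$, let $W_2^r$ be the restriction of $H^r(\mathbb R^d)$ to $\mathbb B^d$, with the quotient norm. Put
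$$E_r=\sup_{\|f\|_{W_2^r}\le1}\ \inf_{p\in\mathcal H}\|f-p\|_{L^2(\mathbb B^d)},\qquad r_0=\frac{d+1}2.\tag{3}$$
The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $r$ and the fixed numbers $A,\beta$ below.

In the learning problem, $m$ independent samples are drawn from a distribution $\rho$ on $\mathbb B^d\times[-M,M]$. We assume that its first marginal $\rho_X$ has a bounded density, and write $f_\rho$ for the regression function. Let $f_{\mathbf z}$ be a least-squares fit from $\mathcal H$, and let $\pi_M$ denote truncation at $\pm M$.

### B. Exact error orders

**Theorem 1.** *Let $\mathbf b\subset[-1,1]$ be symmetric and let $\delta(\Xi)\le A\Delta$. For every $r>0$ and $K\ge1$,*
$$\Delta^r\ \lesssim\ E_r\ \lesssim\ \Delta^r+\Delta^{r_0}e^{-c_0\mu_*},\tag{4}$$
*where $c_0>0$ is absolute. In particular, $E_r\asymp\Delta^r$ if $r\le r_0$, or if $\mu_*\ge1+(2r/c_0)\log K$. The lower bound holds for every $\Xi$, and the upper bound does not need symmetry.*

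**Theorem 2.** *Let $\mathbf b$ consist of ESPs in $[-\beta,\beta]$. Let $r>0$, $K\ge1$, $\delta(\Xi)\le A/\ell$ and $\ell\ge\ell_0(d,r,\beta)$.*

*(a) Suppose $0<\beta<1$, and put $\kappa=(1-\beta)/2$. Then (4) holds with*
$$\Delta\asymp\frac1K\log\Big(1+\frac{Ke^{\kappa K}}{K+\ell}\Big),\tag{5}$$
*and*
$$E_r\asymp\big(e^{\kappa K}/\ell\big)^r\qquad\text{whenever }\ \kappa K\le\log\ell-2\log\log\ell.\tag{6}$$
*For a sequence $K=K_\ell$, we have $E_r=O(\ell^{-r})$ if and only if $K$ is bounded. We have $E_r\to0$ if and only if $\limsup K/\log\ell\le2/(1-\beta)$.*

*(b) Suppose $\beta>1$. Then*
$$E_r\asymp\ell^{-r}+\ell^{-r_0}\frac{\theta}{\sinh\theta},\qquad \theta=\frac{2\pi^2}{Kh}=\frac{\pi^2\ell}{\beta K}.\tag{7}$$

*(c) Suppose $\beta=1$. Then the lower bound in (7) holds, and $E_r\lesssim\ell^{-r}+\ell^{-r_0}e^{-c\theta}$.*

*All lower bounds hold for every $\Xi$.*

For $\beta>1$ and $r>r_0$, it follows that $E_r=O(\ell^{-r})$ if and only if
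$$\frac{\pi^2\ell}{\beta K}\ \ge\ (r-r_0)\log\ell+\log\log\ell-O(1).\tag{8}$$

**Corollary 1.** *In Theorem 2, take $\ell=\lceil m^{1/(2r+d)}\rceil$ and $|\Xi|\lesssim\ell^{d-1}$. Assume one of the following:*

- *$K$ is bounded;*
- *$\beta\ge1$ and $r\le r_0$;*
- *$\beta>1$, $r>r_0$ and (8) holds.*

*Then, uniformly over $\|f_\rho\|_{W_2^r}\le1$,*
$$\mathbf E\|\pi_Mf_{\mathbf z}-f_\rho\|^2_{L^2(\rho_X)}=O\big(m^{-2r/(2r+d)}\log m\big).$$

**Corollary 2.** *Let $\mathbf b=\{\pm b_1,\dots,\pm b_\ell\}$, where the $b_k$ are independent and uniform on $[0,1]$. Let $r\le r_0$ and $\delta(\Xi)\le A/\ell$. With probability tending to one, $E_r\asymp\ell^{-r}$ if $K\le A\ell/\log\ell$, and $E_r\asymp(\log\ell/\ell)^r$ if $K\ge\ell$. If $K\log\ell/\ell\to\infty$, then $\ell^rE_r\to\infty$ in probability.*

### C. Remarks

*1) On the reach of a neuron.* The summands in (2) are comparable to $\sqrt{\phi'(K(t-b))}$. A neuron therefore reaches twice as far as the decay of its derivative suggests. This accounts for the factor $2$ in $2/(1-\beta)$.

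For bounded $K$, any $\ell$ distinct thresholds in $[-1,1]$ give $\mu_*\asymp\ell$, however strongly they cluster. They attain the $L^2$ order $\ell^{-r}$ for every $r$, with no spacing condition of the kind used in [4].

*2) On the threshold interval.* For $\beta=1/2$ and $K=\ell\log(\ell^2-1)$, Theorem 2(a) gives $E_r\asymp1$. By compactness of the Sobolev ball in $L^2$, there is a single $f\in W_2^r$ whose distance from $\mathcal H$ does not tend to zero. Thus the approximation estimate [1, Lemma 6] fails on the unit ball as stated.

The construction in [1] is carried out on the ball of radius $1/2$, and its final rescaling must also dilate the thresholds. This leads to $\beta=1$. There Theorem 2(c) gives $E_r\asymp\ell^{-\min\{r,r_0\}}$ for $K\ge\ell$. So the intended order holds for (1), and the restriction $r\le(d+1)/2$ is necessary at that steepness.

*3) On how to specify $K$.* The largest steepness that preserves the optimal order is as follows.

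| Threshold interval | $r\le r_0$ | $r>r_0$ |
|---|---|---|
| $\beta<1$ | bounded | bounded |
| $\beta=1$ | unrestricted | of order $\ell/\log\ell$ |
| $\beta>1$ | unrestricted | $\sim\pi^2\ell/(\beta(r-r_0)\log\ell)$ |

For $\beta=1/2$ and $K=s\log\ell$ with $0<s<4$, the error is of exact order $\ell^{-r(1-s/4)}$.

*4) On deterministic and random thresholds.* By Corollary 2, ESPs beat shared random thresholds in worst-case order once $K\log\ell/\ell\to\infty$. For $K=O(\ell/\log\ell)$ and $r\le r_0$, the two have the same order.

## IV. Conclusions

We studied how thresholds and steepness interact in LtDaHP, with three outcomes.

- The length $\Delta$ determines the error for all symmetric thresholds in $[-1,1]$ when $r\le(d+1)/2$.
- Thresholds confined to a shorter interval can serve the whole ball, but only up to the steepness $(2+o(1))\log\ell/(1-\beta)$.
- For ESPs on a longer interval, (7) gives the error for every smoothness and steepness.

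Two remarks delimit these results.

**Remark 1.** For $r>r_0$, we have not determined the constant in the critical steepness at $\beta=1$. For $\beta<1$ and $r>r_0$, the exact order also remains open in part of the transition window $\kappa K\sim\log\ell$.

**Remark 2.** Our upper bounds do not control the outer weights, whereas those of [5], [6] do. Our lower bounds concern $\mathcal H$ itself. They do not automatically pass to truncated estimators, which leave this space.

## Appendix: Proofs

There are five parts. Part A reduces the problem to one variable. Part B bounds the low frequencies of every function orthogonal to the neurons. Part C constructs such functions with controlled high frequencies. Parts D and E prove the theorems and the corollaries.

We write $\|\cdot\|$ for the $L^2$ norm, $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $V^\perp$ be the space of real $u\in L^2(\mathbb R)$ supported in $[-1,1]$ such that
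$$\int u=0,\qquad\int u(t)\phi(K(t-b))\,dt=0\quad(b\in\mathbf b).$$

### A. Reduction to one variable

Extend functions on $\mathbb B^d$ by zero. Hilbert space duality gives
$$E_r=\sup\{\|g\|_{H^{-r}(\mathbb R^d)}/\|g\|:\ 0\ne g\in L^2(\mathbb B^d),\ g\perp\mathcal H\}.\tag{9}$$
In particular $E_r\le1$, and Hölder's inequality gives $E_r\le E_{r_0}^{r/r_0}$ for $r\le r_0$. We shall use the condition
$$\int_{|\xi|\le\lambda}|\hat u|^2\le\frac14\int_{\mathbb R}|\hat u|^2\qquad\text{for all }u\in V^\perp.\tag{10}$$

Part (i) below is a dual form of Petrushev's lifting principle [2]. Part (ii) uses the classical description of the range of the Radon transform [9].

**Proposition 1.** *(i) Suppose that (10) holds, that $\lambda\delta(\Xi)\lesssim1$, and that*
$$\int_{|\xi|\le\lambda}|\hat u|^2\langle\xi\rangle^{d-1-2r}d\xi\le\varepsilon^2\|u\|^2\qquad(u\in V^\perp).\tag{11}$$
*Then $E_r\lesssim\lambda^{-r}+\varepsilon\lambda^{-(d-1)/2}$.*

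*(ii) Let $\mathbf b$ be symmetric and $0\ne u\in V^\perp\cap C^\infty(\mathbb R)$. For every $\Xi$,*
$$E_r\gtrsim\Big|\int tu(t)\,dt\Big|\Big(\int|\hat u|^2|\xi|^{d-1}d\xi\Big)^{-1/2}.\tag{12}$$
*If (10) holds with $\lambda\gtrsim1$ and $\|u^{(d)}\|\lesssim\lambda^d\|u\|$, then also $E_r\gtrsim\lambda^{-r}$.*

*Proof.* (i) Conditions (10) and (11) persist when $\lambda$ is decreased. We may therefore assume $\lambda\delta(\Xi)\le c_1$, where $c_1\le1/2$ is a small constant chosen below. Since $E_r\le1$, we may also assume $\lambda\ge1$.

Let $g\perp\mathcal H$. For $\alpha\in\Xi$, the projection $u_\alpha(t)=\int_{\alpha\cdot x=t}g$ belongs to $V^\perp$, and $\hat u_\alpha(\xi)=\hat g(\xi\alpha)$. Put
$$g^*(\zeta)=\sup_{|\zeta'-\zeta|\le1}\big(|\hat g(\zeta')|+|\nabla\hat g(\zeta')|\big).$$
Since $g$ is supported in $\mathbb B^d$, we have $\hat g=\hat g*\psi$ for a fixed Schwartz function $\psi$. Hence $(g^*)^2\le C_p\,|\hat g|^2*\langle\cdot\rangle^{-p}$ for every $p$, and
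$$\int(g^*)^2\langle\zeta\rangle^{-2s}d\zeta\lesssim\|g\|^2_{H^{-s}}\qquad(s=0,r).$$

Let $\Xi'$ be a maximal $(c_1/\lambda)$-separated subset of $\Xi$. Its covering radius is at most $2c_1/\lambda$. If $\alpha'$ lies in the Voronoi cell of $\alpha\in\Xi'$ and $0\le\xi\le\lambda$, then
$$|\hat g(\xi\alpha')|^2\le2|\hat g(\xi\alpha)|^2+8c_1^2g^*(\xi\alpha')^2.$$
Integrate in polar coordinates, and apply (11) and then (10). This gives
$$\|g\|_{H^{-r}}^2\le\lambda^{-2r}\|g\|^2+Cc_1^2\|g\|^2_{H^{-r}}+C\varepsilon^2\lambda^{1-d}\sum_{\alpha\in\Xi'}\int_{|\xi|>\lambda}|\hat g(\xi\alpha)|^2d\xi.$$
Fix $c_1$ so that $Cc_1^2\le1/2$. By separation, each unit ball meets a bounded number of the sets $\{\xi\alpha:|\xi|>\lambda\}$, $\alpha\in\Xi'$. The last sum is therefore $\lesssim\int(g^*)^2\lesssim\|g\|^2$. Now apply (9).

(ii) Since $\phi(-t)=1-\phi(t)$ and $\mathbf b$ is symmetric, the even and odd parts $u_e,u_o$ of $u$ belong to $V^\perp$. Define
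$$\hat g(\zeta)=\hat u_e(|\zeta|)+\zeta^{(1)}\hat u_o(|\zeta|)/|\zeta|.$$
The functions $\hat u_e(\xi)$ and $\hat u_o(\xi)/\xi$ are even, entire and $O(e^{|\operatorname{Im}\xi|})$. Also $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^d$. By the Paley–Wiener–Schwartz theorem, $g$ is supported in $\mathbb B^d$. It is real and smooth. Its projection in any direction $\alpha$ is $u_e+\alpha^{(1)}u_o\in V^\perp$, so $g\perp\mathcal H$ for every $\Xi$.

The mean of $|\hat g|^2$ over the sphere $|\zeta|=\xi$ is $|\hat u_e(\xi)|^2+|\hat u_o(\xi)|^2/d\asymp|\hat u(\xi)|^2$. Therefore
$$\|g\|_{H^{-s}}^2\asymp\int|\hat u|^2|\xi|^{d-1}\langle\xi\rangle^{-2s}d\xi\qquad(s=0,r).$$
Testing $g$ against the function $x^{(1)}$ gives (12), because $\int x^{(1)}g=\int tu$.

For the last claim, normalize $\int|\hat u|^2=1$. By (10) and Chebyshev's inequality, at least half of this mass lies in $\lambda<|\xi|\le C\lambda$. Thus $\|g\|^2_{H^{-r}}\gtrsim\lambda^{d-1-2r}$. Hölder's inequality gives $\|g\|^2\lesssim\lambda^{d-1}$, and (9) finishes the proof. ∎

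### B. Low frequencies of orthogonal functions

**Proposition 2.** *There are absolute constants $c_0,c_2,C>0$ with the following property. If $\mathbf b\subset[-1,1]$ and $\lambda=c_2/\Delta$, then (10) holds and*
$$\int_{|\xi|\le\lambda}|\hat u|^2\xi^{-2}d\xi\le C\Delta^2e^{-2c_0\mu_*}\|u\|^2\qquad(u\in V^\perp).\tag{13}$$

The proof follows the next lemma. For $u\in V^\perp$, let $U(t)=\int_{-\infty}^tu$, which is supported in $[-1,1]$. Put
$$G(t)=\int U(y)K\phi'(K(y-t))\,dy=-\int u(y)\phi(K(y-t))\,dy.$$
Then $G$ vanishes on $\mathbf b$. The Fourier transform of $\phi'$ is $\pi\xi/\sinh\pi\xi$. With $q(x)=x/\sinh x$, we therefore have
$$\hat G(\xi)=q(\pi\xi/K)\hat U(\xi),\qquad|\hat G(\xi)\sinh(\pi\xi/K)|=\frac\pi K|\hat u(\xi)|.\tag{14}$$

Let $H^2(\Sigma)$ be the Hardy space of the strip $\Sigma=\{|\operatorname{Im}z|<\pi/K\}$, with norm
$$\|F\|_\Sigma^2=\frac12\sum_\pm\|F(\cdot\pm i\pi/K)\|^2=\frac1{2\pi}\int|\hat F|^2\cosh(2\pi\xi/K)\,d\xi.$$
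On the real axis, $\|F\|\le\|F\|_\Sigma$ and, by Cauchy–Schwarz, $|F(t)|\lesssim K^{1/2}\|F\|_\Sigma$. By (14),
$$\|G\|_\Sigma^2=\|G\|^2+2\pi^2K^{-2}\|u\|^2.\tag{15}$$
Since $|1-q(x)|\le|x|$, we also have $\|U-G\|\le\pi K^{-1}\|u\|$, and hence $\|U\|\le2\|G\|_\Sigma$.

We now divide out the zeros of $G$ by a Blaschke product, as is customary in the optimal recovery of analytic functions [13].

**Lemma 1.** *We have $\|e^{2\mu}G\|\le\|G\|_\Sigma$, and $e^{2\mu(t)}|G(t)|\lesssim K^{1/2}\|G\|_\Sigma$ for real $t$. Consequently,*
$$\int G^2(e^{4\mu}-1)\le2\pi^2K^{-2}\|u\|^2.\tag{16}$$

*Proof.* The product
$$B(z)=\prod_{b\in\mathbf b}\tanh\frac{K(z-b)}4$$
is analytic on $\overline\Sigma$ and unimodular on $\partial\Sigma$, and its modulus tends to $1$ at infinity. Its zeros in $\Sigma$ are simple and form the set $\mathbf b$. Hence $G/B\in H^2(\Sigma)$ and $\|G/B\|_\Sigma=\|G\|_\Sigma$.

The inequality $(1-w)/(1+w)\le e^{-2w}$, with $w=e^{-K|t-b|/2}$, gives $|B(t)|\le e^{-2\mu(t)}$. This proves the first two claims. Then (16) follows from (15). ∎

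*Proof of Proposition 2.* Let $\mu_0\ge1$ be an absolute constant, to be fixed in the first case.

*Case 1: $\mu_*>\mu_0$.* For $|t|\le1+2/K$ we have $\mu(t)\ge\mu_*/e$. By Lemma 1, on this interval $G$ has $L^2$ norm at most $e^{-\mu_*/2}\|G\|_\Sigma$, and $|G|\lesssim K^{1/2}e^{-\mu_*/2}\|G\|_\Sigma$.

For $t>1$, put $w=e^{-K(t-1)}$. Then $G(t)=w\Gamma(w)$, where
$$\Gamma(w)=K\int_{-1}^1\frac{U(y)e^{K(y-1)}}{(1+we^{K(y-1)})^2}\,dy.$$
On $|w|\le1/2$ this function is analytic, and $|\Gamma|\lesssim K^{1/2}\|U\|\lesssim K^{1/2}\|G\|_\Sigma$. On the segment $[e^{-2},e^{-1}]$, the same bound holds with the extra factor $e^{-\mu_*/2}$.

The harmonic measure of this segment in the slit disc is bounded below on $[0,e^{-2})$. The two-constants theorem therefore gives an absolute $\gamma\in(0,1/2]$ such that
$$|G(t)|\lesssim K^{1/2}e^{-K(t-1)}e^{-\gamma\mu_*}\|G\|_\Sigma\qquad(t\ge1+2/K).$$
The left tail is treated in the same way. Hence $\|G\|\le Ce^{-\gamma\mu_*}\|G\|_\Sigma$. Fix $\mu_0$ so that $Ce^{-\gamma\mu_0}\le1/2$. Then (15) yields $\|G\|\lesssim e^{-\gamma\mu_*}K^{-1}\|u\|$.

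In this case $1/\Delta\le2K\mu_*$. If $c_2\le\gamma/(4\pi)$ and $|\xi|\le\lambda$, then $q(\pi\xi/K)\ge e^{-\pi|\xi|/K}\ge e^{-\gamma\mu_*/2}$. Thus
$$\int_{|\xi|\le\lambda}|\hat U|^2\lesssim e^{-\gamma\mu_*}K^{-2}\|u\|^2\lesssim\Delta^2\mu_*^2e^{-\gamma\mu_*}\|u\|^2.$$
This gives (13) with $c_0=\gamma/4$.

*Case 2: $\mu_*\le\mu_0$.* Now $1/K\lesssim\Delta$. For $|t|\le1$, let $I=[t-2\Delta,t+2\Delta]$. If $I$ contains a threshold, then $\int_I\mu\ge2K^{-1}(1-e^{-K\Delta})\gtrsim1/K$. If it does not, then
$$\int_I\mu=\frac4K\mu(t)\sinh(K\Delta)\ge\frac2K\mu_*(e^{K\Delta}-1)=\frac2K.$$

For $x,y\in I$ we have $G(x)^2\le2G(y)^2+2|I|\int_I(G')^2$. Average over $y$ with weight $\mu$, and integrate over $x$, to get
$$\int_IG^2\lesssim K\Delta\int_IG^2\mu+\Delta^2\int_I(G')^2.$$
Cover $[-1,1]$ by such intervals with bounded overlap. By (16) and $\|G'\|\le\|u\|$, we obtain $\|G\|_{L^2[-1,1]}\lesssim\Delta\|u\|$. Hence $\|U\|\lesssim\Delta\|u\|$, which implies (13).

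The constant $C$ in (13) does not depend on $c_2\le\gamma/(4\pi)$. Multiplying (13) by $\lambda^2$ and taking $c_2$ small gives (10). ∎

### C. Constructing orthogonal functions

**Proposition 3.** *If $\mathbf b\subset[-1,1]$ is symmetric, there is a nonzero $u\in V^\perp\cap C^\infty(\mathbb R)$ with $\|u^{(d)}\|\lesssim\Delta^{-d}\|u\|$.*

We first prepare two lemmas, both valid for any finite $\mathbf b\subset\mathbb R$. Orthogonality has to be exact, since the outer weights are unrestricted. We obtain it from the phase of a Blaschke product, following the idea behind Chebyshev rational functions with prescribed poles [14].

Define an increasing bijection $T:\mathbb R\to(-1,1)$ by
$$\tanh\frac{KT(s)}2=\tanh\frac K2\,\tanh\frac{Ks}2.$$
Then $\omega:=1/T'=(\cosh K+\cosh Ks)/\sinh K\ge1$. For all $j\ge0$,
$$|(\omega-1)^{(j)}(s)|\lesssim K^je^{K(|s|-1)},\qquad|T(s)-s|\lesssim K^{-1}e^{K(|s|-1)}.\tag{17}$$

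**Lemma 2.** *Let $F$ be analytic with Gaussian decay in a strip wider than $\Sigma$, real on $\mathbb R$, and zero on $T(\mathbf b)$. Put $v(s)=\operatorname{Im}F(s+i\pi/K)$. Define $u(T(s))=\omega(s)v(s)$, and $u=0$ outside $(-1,1)$. Then $u\in V^\perp\cap C^\infty(\mathbb R)$, and*
$$\|u\|\ge\|v\|,\qquad\|u^{(j)}\|\le\|(\omega\partial_s)^j(\omega v)\|\quad(j\ge0).\tag{18}$$

*Proof.* We have $u^{(j)}(T(s))=(\omega\partial_s)^j(\omega v)(s)$, which tends to zero as $|s|\to\infty$. This gives smoothness. Since $dt=ds/\omega$, it also gives (18).

Put $\sigma=\tanh(K/2)$, $S=\tanh(Ks/2)$ and $\nu=\tanh(Kb/2)$. Then
$$\tanh\frac{K(T(s)-b)}2=\frac{\sigma S-\nu}{1-\sigma\nu S},\qquad\tanh\frac{K(s-T(b))}2=\frac{S-\sigma\nu}{1-\sigma\nu S}.$$
The denominators agree, so the first function is a linear combination of $1$ and the second. Since $u\,dt=v\,ds$, it suffices to show that $v$ is orthogonal to these two functions.

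Both $F(z)$ and $F(z)\coth(K(z-T(b))/2)$ are analytic on $\overline\Sigma$ and real on $\mathbb R$. By Cauchy's theorem, their integrals over the line $\operatorname{Im}z=\pi/K$ are real. On that line, the $\coth$ factor equals $\tanh(K(s-T(b))/2)$. Taking imaginary parts finishes the proof. ∎

**Lemma 3.** *In Lemma 2, suppose that $F(s+i\pi/K)=e^{i\Theta(s)}P(s)$ with $\Theta$ real. Let $J$ be a bounded interval and $y=K\operatorname{dist}(s,J)$. Assume that, for some $0<\eta\le1$, $\Lambda\ge K$ and $R>0$,*
$$|\Theta^{(j)}|+|(\omega-1)^{(j)}|\lesssim\eta K^je^y,\qquad|P^{(j)}|\lesssim R\Lambda^je^{-y^2/2}\qquad(0\le j\le d).$$
*Then $|v-\operatorname{Im}P|\lesssim\eta Re^{-y^2/4}$, and*
$$|(\omega\partial_s)^j(\omega v)-\operatorname{Im}P^{(j)}|\lesssim\eta R\Lambda^je^{-y^2/4}\qquad(0\le j\le d).$$

*Proof.* The first bound follows from $|e^{i\Theta}-1|\le|\Theta|$. For the second, Leibniz's rule gives
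$$(\omega\partial_s)^j(\omega e^{i\Theta}P)=\sum_{k\le j}a_kP^{(k)},\qquad a_j=\omega^{j+1}e^{i\Theta}.$$
For $k<j$, each term of $a_k$ contains derivatives of $\omega$ or $\Theta$ of total order $j-k\ge1$. Hence $|a_j-1|\lesssim\eta e^{Cy}$ and $|a_k|\lesssim\eta K^{j-k}e^{Cy}$. Now take imaginary parts. ∎

Two further tools are needed. The first is the phase $\vartheta(x)=2\arctan e^{-x/2}$. It satisfies $\tanh((x+i\pi)/4)=e^{i\vartheta(x)}$ and $\vartheta'=-\sqrt{\phi'}$. For all real $x$ and $0\le j\le d+1$,
$$|\vartheta^{(j)}(x)|\lesssim e^{-x/2},\qquad|(\vartheta-\pi)^{(j)}(x)|\lesssim e^{x/2}.\tag{19}$$
Put $\tilde B(z)=\prod_{b\in\mathbf b}\tanh(K(z-T(b))/4)$. Then
$$\tilde B(s+i\pi/K)=e^{i\Phi(s)},\qquad\Phi(s)=\sum_{b\in\mathbf b}\vartheta(K(s-T(b))).$$

The second tool is an entire bump function. Fix a real $\chi\in C_c^\infty(-1/4,1/4)$ with $\int\chi=1$. For a center $s_1$ and a width $w\ge1/K$, let
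$$X(z)=\frac K{\sqrt\pi}\int\chi\Big(\frac{t-s_1}w\Big)e^{-K^2(z-t)^2}dt,\qquad X_+(s)=X(s+i\pi/K).$$
Put $J=[s_1-w/4,s_1+w/4]$ and $y=K\operatorname{dist}(s,J)$. For $0\le j\le d$,
$$|X_+^{(j)}|\lesssim w^{-j}e^{-y^2/2},\qquad\|\operatorname{Im}X_+^{(j)}\|\asymp(Kw)^{-1}w^{1/2-j}.\tag{20}$$
The first estimate follows by placing the derivatives on $\chi$. For the second, the Fourier transform of $\operatorname{Im}X_+$ has modulus
$$w|\hat\chi(w\xi)|\,e^{-\xi^2/(4K^2)}|\sinh(\pi\xi/K)|.$$
The product of the last two factors is $\lesssim|\xi|/K$ everywhere, and is $\asymp|\xi|/K$ for $|\xi|\le1/w$.

*Proof of Proposition 3.* Choose $s_0\in[-1,1]$ with $\mu(s_0)=\mu_*$. Note that $\mu(s)\le\mu(s')e^{K|s-s'|/2}$ for all $s,s'$. By (17), $|T(b)-b|\lesssim1/K$ on $\mathbf b$. Therefore
$$-\Phi'\asymp K\mu,\qquad|\Phi^{(j)}|\lesssim K^j\mu\quad(1\le j\le d).$$
Put $L=K\Delta$, and let $L_0\ge1$ be a large constant to be fixed in the second case.

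*Case 1: $L\le L_0$.* Apply Lemma 2 to $F(z)=\tilde B(z)e^{-K^2(z-s_0)^2}$. With $x=K(s-s_0)$,
$$v=e^{\pi^2-x^2}\sin\Psi,\qquad\Psi=\Phi-2\pi x.$$
On $|x|\le1$, the phase $\Psi$ decreases by at least $4\pi$, and $-\partial_s\Psi\asymp K(1+\mu_*)$. Changing variables to $\Psi$ gives $\|v\|^2\gtrsim1/K$.

On the whole line, (17) and the bounds on $\Phi$ give
$$|(\omega\partial_s)^d(\omega v)|\lesssim K^d(1+\mu_*)^de^{C|x|-x^2}.$$
Finally, $K\le L_0/\Delta$ and $K\mu_*\le1/\Delta$. The claim follows from (18).

*Case 2: $L>L_0$.* Symmetry gives $\mu_*\ge e^{-K/2}$, so $\Delta\le1$. Choose $s_1$ with $|s_1|\le1-\Delta$ and $|s_1-s_0|\le\Delta$, and take the bump $X$ with $w=\Delta$. Since $\mu_*\le2e^{-L}$,
$$K(|s|-1)\le y-\tfrac34L,\qquad\mu(s)\le2e^{-3L/8}e^{y/2}.$$

Let $k$ be the number of thresholds with $T(b)>s_1$, and put $\Theta=\Phi-\pi k$. By (19), $|\Theta(s_1)|\lesssim\mu(s_1)$. Integrating $\Phi'$ then gives $|\Theta(s)|\lesssim e^{-3L/8}(L+e^{y/2})$.

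Lemma 3 therefore applies to $F=(-1)^k\tilde BX$, with $P=X_+$, $\eta=e^{-L/4}$, $R=1$ and $\Lambda=K$. Its error term of order $j$ has norm $\lesssim e^{-L/4}L^j\Delta^{1/2-j}$. By (20), the main term has norm $\asymp L^{-1}\Delta^{1/2-j}$. Fix $L_0$ so large that the main terms dominate. Then (18) gives
$$\|u\|\gtrsim L^{-1}\Delta^{1/2},\qquad\|u^{(d)}\|\lesssim L^{-1}\Delta^{1/2-d}.\qquad∎$$

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\lambda=c_2/\Delta$. For $r\ge r_0$ we have $\langle\xi\rangle^{d-1-2r}\le\xi^{-2}$. So Proposition 2 gives (10), and it gives (11) with $\varepsilon\lesssim\Delta e^{-c_0\mu_*}$. Proposition 1(i) yields the upper bound. For $r<r_0$, use $E_r\le E_{r_0}^{r/r_0}$.

The lower bound follows from Propositions 1(ii), 2 and 3.

Finally, if $\mu_*\ge1+(2r/c_0)\log K$, then $e^{-c_0\mu_*}\lesssim(K\mu_*)^{-r}\asymp\Delta^r$. ∎

*Proof of Theorem 2(a).* A geometric sum gives $\mu(1)\asymp(1+\ell/K)e^{-\kappa K}$. Clearly $\mu(t)\ge\mu(1)$ on $[\beta,1]$. If $0\le t\le\beta$, at least half of the thresholds are at most $t$. Hence, once $h\le1-\beta$,
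$$\mu(t)\ge\tfrac12e^{-Kh/2}\sum_{j=0}^\ell e^{-jKh/2}\ge\tfrac12\mu(1).$$
Thus $\mu_*\asymp\mu(1)$, which proves (5). Since $K/(K+\ell)\ge1/(2\ell)$, concavity of the logarithm gives $\Delta\gtrsim1/\ell$. So Theorem 1 applies.

In the range of (6), we have $K\lesssim\log\ell$, $\mu_*\gtrsim\log\ell$ and $\Delta\asymp e^{\kappa K}/\ell$. Thus (6) follows from Theorem 1.

The remaining claims follow from three consequences of (5).

1. Always $\Delta\gtrsim\kappa-(\log\ell)/K$. So $\Delta$ is bounded below when $\kappa K\ge(1+\epsilon)\log\ell$ with $\epsilon>0$ fixed.
2. If $\kappa K\le\frac12\log\ell$, then $\Delta\lesssim\ell^{-1/2}$. If $\frac12\log\ell\le\kappa K\le(1+\epsilon)\log\ell$, then $\Delta\lesssim\epsilon+o(1)$.
3. If $\kappa K\le2\log\ell$, then $\ell\Delta\gtrsim\min\{e^{\kappa K},\ell/K\}$.

The first two give the criterion for $E_r\to0$. The first and third show that $\ell\Delta\to\infty$ along any subsequence on which $K\to\infty$. ∎

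*Proof of Theorem 2(b) and (c).* Let $\beta\ge1$.

*Step 1: the term $\ell^{-r}$.* Let $\mu'_*$ and $\Delta'$ be the quantities (2) for $\mathbf b'=\mathbf b\cap[-1,1]$. Geometric sums give
$$\frac c{e^{Kh/2}-1}\le\mu'_*\le\frac2{e^{Kh/4}-1},$$
where the upper bound is obtained midway between two thresholds. Hence $\Delta'\asymp1/\ell$, and $\mu'_*\gtrsim\theta$ when $\theta\ge1$. Theorem 1 for $\mathbf b'$ gives $E_r\lesssim\ell^{-r}+\ell^{-r_0}e^{-c\theta}$. Proposition 2 for $\mathbf b'$ gives (10) for $\mathbf b$, with some $\lambda\asymp\ell$ that we may take to be at most $\pi/h$.

Choose $\ell+3$ translates of a smooth bump of width $1/(\ell+3)$, with disjoint supports in $(-1,1)$. The space $V^\perp$ is defined by $\ell+2$ linear conditions, so it contains a nonzero combination $u$ of these bumps. This function satisfies $\|u^{(d)}\|\lesssim\ell^d\|u\|$. By Proposition 1(ii), $E_r\gtrsim\ell^{-r}$.

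If $K\le\ell^{2/3}$, then $\theta\gtrsim\ell^{1/3}$, and all the exponential terms are $\lesssim\ell^{-r}$. This settles that range. From now on $K>\ell^{2/3}$, so that
$$\ell\le K^{3/2},\qquad\theta\lesssim K^{1/2}.\tag{21}$$

*Step 2: the upper bound for $\beta>1$.* We may assume that $a:=r-(d-1)/2\ge1$, since otherwise Step 1 suffices. We use Poisson summation, as in the theory of approximate approximations [15] and in [5].

Let $u\in V^\perp$, and let $G$ be as in Part B. It is a Schwartz function that vanishes on $\mathbf b$, and $|G(t)|\lesssim e^{-K(|t|-1)}\|u\|$ for $|t|\ge1$. Thus
$$\Big|\sum_{j\in\mathbb Z}e^{2\pi ij\beta/h}\hat G(\xi+2\pi j/h)\Big|=\Big|h\sum_{t\in\beta+h\mathbb Z}G(t)e^{-i\xi t}\Big|\lesssim K^{-1}e^{-K(\beta-1)}\|u\|.$$
For $|\xi|\le\pi/h$, put $x=\pi|\xi|/K\le\theta/2$. For $j\ne0$ we have $\sinh(|j|\theta-x)\ge|j|\sinh(\theta-x)$. By (14) and Cauchy–Schwarz,
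$$|\hat u(\xi)|\lesssim\frac{\sinh x}{\sinh(\theta-x)}\Big(\sum_{j\ne0}|\hat u(\xi+2\pi j/h)|^2\Big)^{1/2}+e^{\theta/2-K(\beta-1)}\|u\|.$$
By (21), the last coefficient decays faster than every power of $\ell$. Hence (11) holds with
$$\varepsilon\lesssim\ell^{-a}+\sup_{|\xi|\le\pi/h}\langle\xi\rangle^{-a}\frac{\sinh x}{\sinh(\theta-x)}.$$

For $x\le1$, the expression under the supremum is $\lesssim1/(K\sinh\theta)$. For $1\le x\le\theta/2$, it is $\lesssim(Kx)^{-a}e^{2x-\theta}$. This function of $x$ is log-convex, so it is largest at an endpoint, where it is $\lesssim K^{-1}e^{-\theta}+\ell^{-a}$. Since $1/K\asymp\theta/\ell$, we obtain
$$\varepsilon\lesssim\ell^{-a}+\ell^{-1}\theta/\sinh\theta.$$
Proposition 1(i) now gives the upper bound in (7).

*Step 3: the second lower bound for $\beta\ge1$.* Take the bump $X$ with $s_1=0$ and $w=1$. Put
$$F_0(z)=\Big(1-\cos\frac{2\pi(z-\beta)}h\Big)X(z),\qquad F=\tilde B\,\frac{F_0}B,$$
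where $B$ is the product from Lemma 1, formed with all of $\mathbf b$. Since $F_0$ vanishes on $\mathbf b$, the function $F$ satisfies the hypotheses of Lemma 2. On the upper boundary of $\Sigma$ it equals $e^{i\Theta}P$, where
$$P(s)=F_0(s+i\pi/K),\qquad\Theta(s)=\sum_{b\in\mathbf b}\big[\vartheta(K(s-T(b)))-\vartheta(K(s-b))\big].$$

We estimate the $j$-th derivative of each summand, for $0\le j\le d$. If $|b|\le1/2$, it is $\lesssim K^je^{-K/2}$ by (17). If $b>1/2$, both $b$ and $T(b)$ exceed $1/2-C/K$. The second bound in (19), together with $s\le1/4+y/K$, then gives $\lesssim K^je^{-K/8}e^{y/2}$. The case $b<-1/2$ is symmetric.

Lemma 3 therefore applies with $\eta=\ell e^{-K/8}$, $R=e^\theta$ and $\Lambda=K+\ell$. By (21), all of its error terms are $\lesssim e^{-K/10}$ in both $L^1$ and $L^2$.

With $p=2\pi(s-\beta)/h$, we have
$$\operatorname{Im}P=(1-\cos p\cosh\theta)\operatorname{Im}X_++\sin p\,\sinh\theta\,\operatorname{Re}X_+.$$
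Also $K^{-1}\cosh\theta\lesssim\sinh\theta$, because $K\tanh\theta\gtrsim\min\{K,\ell\}$. So (18) and (20) give $\|u^{(j)}\|\lesssim\ell^j\sinh\theta$ for $j=0,d$. By Hölder's inequality,
$$\int|\hat u|^2|\xi|^{d-1}d\xi\lesssim\ell^{d-1}\sinh^2\theta.$$

Next, Lemma 3, (17) and a shift of contour give
$$\int tu\,dt=\int T(s)v(s)\,ds=\operatorname{Im}\int sP(s)\,ds+O(e^{-K/10})=-\frac\pi K\int_{\mathbb R}F_0+O(e^{-K/10}).$$
Here $|\int F_0-1|\le|\hat\chi(2\pi/h)|\to0$. Thus $|\int tu|\ge1/K$ for large $\ell$, and (12) yields
$$E_r\gtrsim\frac1{K\ell^{(d-1)/2}\sinh\theta}\asymp\ell^{-r_0}\frac\theta{\sinh\theta}.\qquad∎$$

### E. Proofs of the corollaries

*Proof of Corollary 1.* By [16, Theorem 11.3], the expected squared error is at most
$$CM^2\,\frac{(1+\log m)\dim\mathcal H}m+8\inf_{p\in\mathcal H}\|p-f_\rho\|^2_{L^2(\rho_X)}.$$
We have $\dim\mathcal H\lesssim\ell^d$. In each of the three cases, Theorem 2 bounds the infimum by $O(\ell^{-2r})$. The choice of $\ell$ gives the result. ∎

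*Proof of Corollary 2.* Put $w=(\log\ell)/\ell$ and $y=Kw$. For a large constant $C_0$, the following hold with probability tending to one.

- Every interval of length $C_0w$ in $[-1,1]$ contains between $\log\ell$ and $C\log\ell$ thresholds. This follows from Chernoff's inequality and a union bound over a grid.
- Some interval of length $w/2$ in $[0,1]$ contains no threshold, because the largest uniform spacing is asymptotic to $w$ in probability.

Sum geometric series, and for the upper bound evaluate $\mu$ at the center of the empty interval. This gives
$$\frac{c\log\ell}{e^{C_0y/2}-1}\le\mu_*\le\frac{C\log\ell}{e^{y/8}-1},\qquad\text{while}\qquad\ell\Delta=\frac{\log\ell}y\log\Big(1+\frac1{\mu_*}\Big).$$
If $y\le A$, then $\ell\Delta\asymp1$. If $1\le y\le24\log\log\ell$, then $\ell\Delta\gtrsim\min\{e^{y/8},\log\ell\}/y$. If $y>24\log\log\ell$, then $\ell\Delta\asymp\log\ell$. Theorem 1 now gives all three assertions. ∎
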